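# The Price of Correlation in Universal Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized $p$-tampering adversary controls each block of a random process with marginal probability $p$, under arbitrary correlations. Mahloujifar, Mahmoody and Mohammed showed that it can raise the mean of any output $f\in[0,1]$ by $\Omega(p\cdot\mathrm{Var}[f])$, just as under independent tampering. We ask whether correlation ever helps the defender.

It does, once bias is measured against the mean absolute deviation $\delta=\mathbb E|f-\mathbb Ef|$. Independent tampering always achieves bias $\Omega(p\delta)$. We prove that under correlated tampering the optimal universal bias, for every fixed $p\in(0,1)$, is
$$\Theta\big(\delta/\log^{(k)}(1/\delta)\big),\qquad k=\lceil p/(1-p)\rceil,$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm. The model therefore has phase transitions at $p=\frac12,\frac23,\frac34,\dots$. For $(k,p)$-poisoning of $m>k$ parties, the optimal bias is $\Theta_m(\delta\cdot\min\{p,1/\log^{(k)}(1/\delta)\})$. Our attacks are online and use clean labels. For tampering with $p\le1/2$, a polynomial-time attack is optimal up to an absolute constant.

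## 1 Introduction

The risk of a trained hypothesis is a random variable, because the training data are random. An adversary who supplies part of the data can try to turn these fluctuations into a systematic increase, even if every example it supplies is correctly labeled.

**Universal poisoning attacks.** An attack is universal if it works against every learner. In the $p$-tampering model [ACM+14, MM17, MDM18], each example falls to the adversary independently with probability $p$. Universal attacks in this model raise the expected risk $f\in[0,1]$ by $\Omega(p\cdot\mathrm{Var}[f])$.

**Correlated tampering.** When the data come from several parties, corrupting one party exposes all of its examples together. Mahloujifar, Mahmoody and Mohammed [MMM19] therefore introduced *generalized* $p$-tampering, which fixes only the marginal probability of controlling each example. They proved the same variance bound, which suggests that correlation costs the adversary nothing.

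However, variance is a coarse measure when the risk is concentrated. If $f=\frac12\pm\delta$, the bounds of [MMM19] give bias $\Theta(p\delta^2)$. Independent tampering achieves $\Omega(p\delta)$ for every $f$ of mean absolute deviation $\delta$. This gap motivates our question.

> *Can a universal attack always convert a constant fraction of the typical fluctuation into bias, or can correlation among the tampered positions protect the learner?*

### 1.1 Our Contribution

We show that correlation can protect the learner, and we determine by how much, up to constant factors.

**Theorem 1.1 (Price of correlation, informal).** *Fix $p\in(0,1)$ and let $k=\lceil p/(1-p)\rceil$. The largest bias that generalized $p$-tampering can guarantee against all outputs of mean absolute deviation $\delta$ is $\Theta(\delta/\log^{(k)}(1/\delta))$.*

**Example.** Relative to independent tampering, the adversary loses a factor $\log(1/\delta)$ at $p=0.5$. It loses $\log\log(1/\delta)$ at $p=0.6$, and $\log\log\log(1/\delta)$ at $p=0.7$.

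In the multi-party setting, the depth of the logarithm is the number of corrupted parties.

**Theorem 1.2 (Optimal $(k,p)$-poisoning, informal).** *Fix $1\le k<m$. The largest increase in expected risk that $(k,p)$-poisoning can guarantee against all $m$-party protocols whose risk has mean absolute deviation $\delta$ is $\Theta(\delta\cdot\min\{p,1/\log^{(k)}(1/\delta)\})$.*

**Efficiency and knowledge of the attacker.** We give a polynomial-time attack of bias $\Omega(p\delta/\log(1/\delta))$ which, like that of [MMM19], sees only the current prefix. It also recovers the variance bound up to a constant, and it is optimal for $p\le1/2$.

The attack for $k\ge2$ knows the distribution of the tampered set and remembers which past blocks it controlled. It is told nothing about future blocks or their availability. We do not claim that it is efficient. Our defenses hold against unbounded adversaries who know the whole tampered set in advance.

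**Further related work.** The $\Omega(p\delta)$ bound for independent tampering is not new. It follows by applying the half-space attacks of [MM17, MDM18] to the indicator of $f>\mathbb Ef$. Choosing between two honest samples, as our attacks do, is a form of the resetting studied in [BGZ16, MDM18]. For Boolean $f$ of mean $\mu$, the bound $\mu^{1-p}$ of [BL89, MMM19] remains stronger than ours. Later attacks such as [EMM20, EGMM21] let the adversary choose the tampered positions adaptively, which is a different model.

Our defenses use martingales that move one coordinate at a time [Bur84, AH86]. The two-party case is the classical example showing that martingale transforms are unbounded on $L^1$. Related constructions prove Ornstein's non-inequality [CFM05, Cas25]. A qualitative form of this unboundedness in every dimension is dual to results on separately convex functions [KK16, KP14], and [KP14] gives a quantitative integral criterion in dimension two. Here we need sharp rates for every $k$. The attack also needs an inequality whose constant does not depend on the number of martingales involved.

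### 1.2 Technical Overview

**The defense.** Each of $k+1$ parties owns a register, which is a martingale if that party is honest. The output is the smallest register. One honest party then caps the expected output, so the bias is at most the expected spread of the registers in an honest run. We make this spread $K$ times smaller than the fluctuation of the registers themselves. For two parties this needs a range of $2^K$, and each further party costs one more exponential.

**The attack.** Suppose a backward-induction attack gains only $\gamma$. Its value gives one process for each possible tampered set $S$. All these processes end close to $f$, and the process of $S$ barely moves on the blocks in $S$.

Doob's inequality bounds the expected maximal spread of this family by about $\gamma\log(1/\gamma)$. Our main step passes to a slowly changing subfamily, and replaces a spread of $\gamma L$ by $\gamma\log L$. If every $k$ blocks are jointly tampered with constant probability, we can take this step $k-1$ times. Afterwards, a constant fraction of the subfamily still barely moves at each block. A tight family with this property cannot travel far, which forces $\delta\lesssim\gamma\log^{(k)}(1/\gamma)$.

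## 2 Correlated Tampering: Definitions and Main Results

**Notation.** All random variables have finite support. We write $\bar{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_n)$ for a random process and $f\colon\mathrm{Supp}(\bar{\mathbf x})\to[0,1]$ for its output. Let $\mu=\mathbb Ef$, and call $\delta=\mathbb E|f-\mu|$ the *deviation* of $f$. Always $\delta\le1/2$, and we assume $\delta>0$. For a sequence $X_t$, let $\Delta X_t=X_t-X_{t-1}$.

Put $L_0(z)=z$ and $L_k(z)=\ln(e+L_{k-1}(z))$. For $k\ge1$, $z\ge0$ and $c\ge1$, induction gives
$$L_k(z)\ge1,\qquad L_k(cz)\le L_k(z)+\ln c,\qquad L_k(z^4)\le4L_k(z).\tag{1}$$
We also use $\chi_R(z)=\min\{z^2/R,|z|\}$.

**Definition 2.1 (Coverings and tampering).** A distribution $\mathbf S$ on subsets of $[n]$ is *$p$-covering* if $\Pr[i\in\mathbf S]=p$ for all $i$ [MMM19]. We call it *$k$-wise $q$-covering* if $\Pr[I\subseteq\mathbf S]\ge q$ whenever $I\subseteq[n]$ and $|I|\le k$.

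In an attack, $S\gets\mathbf S$ is drawn first. For $i=1,\dots,n$, the attacker learns whether $i\in S$. If so, it chooses $x_i$ from the support of $(\mathbf x_i\mid x_{<i})$. Otherwise $x_i$ is drawn from that distribution. The *bias* is the resulting mean of $f$ minus $\mu$. An attack is *oblivious* if it uses neither $\mathbf S$ nor the record of which earlier blocks it controlled.

Let $\mathsf{Tam}_p(\delta)$ be the infimum of the best attack's bias over all processes, all outputs of deviation $\delta$, and all $p$-covering $\mathbf S$.

**Definition 2.2 ($(k,p)$-poisoning [MMM19]).** In an $m$-party protocol, the parties broadcast independent examples from their own distributions in a fixed order. A deterministic aggregator turns the transcript into a hypothesis, whose risk is $f\in[0,1]$. A $(k,p)$-poisoning adversary fixes $k$ parties in advance. It draws each of their messages from a history-dependent distribution within total variation distance $p$ of the honest one. It is *plausible* if it stays in the honest supports.

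Let $\mathsf{Pois}_{m,k,p}(\delta)$ be the infimum of the best adversary's bias over all learning problems and $m$-party protocols whose risk has deviation $\delta$.

**Theorem 2.3 (Optimal generalized $p$-tampering).** *Let $p\in(0,1)$ and $k=\lceil p/(1-p)\rceil$. For all $\delta\in(0,1/2]$,*
$$\mathsf{Tam}_p(\delta)=\Theta_p\big(\delta/L_k(1/\delta)\big).$$
*For $p\le1/2$, we have $\mathsf{Tam}_p(\delta)=\Theta(p\delta/L_1(1/\delta))$ with absolute constants.*

**Theorem 2.4 (Optimal multi-party poisoning).** *Let $1\le k<m$. For all $p\in(0,1]$ and $\delta\in(0,1/2]$,*
$$\mathsf{Pois}_{m,k,p}(\delta)=\Theta_m\big(\delta\cdot\min\{p,1/L_k(1/\delta)\}\big),\qquad\mathsf{Pois}_{m,m,p}(\delta)=\Theta(p\delta).$$
*Plausible adversaries achieve the lower bounds.*

## 3 Optimal Poisoning via $k$-Wise Coverings

Both theorems follow from two attacks and one defense.

**Theorem 3.1 (Polynomial-time attack).** *For $\tau,\varepsilon\in(0,1]$, there is an oblivious attack whose bias, for every $p$-covering $\mathbf S$, is at least*
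$$\frac p{120}\,\mathbb E\min\Big\{\frac{(f-\mu)^2}\tau,\ \tau\Big\}-\varepsilon.$$
*Given oracles for $f$ and for sampling the next block, it runs in time polynomial in the transcript length and $1/(\tau\varepsilon)$. For some $\tau\in[\delta/4,1]$, the bound is $\Omega(p\delta/L_1(1/\delta))-\varepsilon$.*

**Theorem 3.2 (Attack on $k$-wise coverings).** *For $k\ge1$ and $q\in(0,1]$, there is $c=c(k,q)>0$ with the following property. For every process, output of deviation $\delta$, $k$-wise $q$-covering $\mathbf S$, and $\lambda\in(0,1]$, some attack has bias at least*
$$c\cdot\delta\cdot\min\{\lambda,1/L_k(1/\delta)\}.$$
*On each controlled block, this attack samples honestly with probability $1-\lambda$.*

**Theorem 3.3 (Defense).** *For $k\ge1$ and $\delta\in(0,1/2]$, there is a protocol in which $k+1$ parties send uniform bits in a fixed order, and whose output $f\in[0,1]$ has deviation $\delta$. Any $k$ of its parties, sending arbitrary bits, achieve bias at most $4\cdot16^k\,\delta/L_k(1/\delta)$.*

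### 3.1 Warm Up: Proving Theorem 3.1

Let $\hat f(x_{\le i})=\mathbb E[f\mid x_{\le i}]$, and let $\mathrm{cl}$ denote clipping to $[-1,1]$.

**Construction 3.4 (Soft comparison).** On a controlled block, draw two independent honest candidates $x_i,x_i^\circ$. Output $x_i$ with probability $\frac12+\frac12\mathrm{cl}(y_i)$, where
$$y_i=\big(\hat f(x_{<i},x_i)-\hat f(x_{<i},x_i^\circ)\big)/\tau.$$
Otherwise output $x_i^\circ$.

All expectations below refer to the honest process. Put $d_i=\hat f(x_{\le i})-\hat f(x_{<i})$ and $\omega_i=\mathbb E[\chi_1(y_i)\mid x_{<i}]$. Relative to an honest block, the chosen block has density $1+v_i$, where $v_i=\mathbb E[\mathrm{cl}(y_i)\mid x_{\le i}]$. Jensen's inequality and the symmetry between the candidates give
$$\mathbb E[v_i\mid x_{<i}]=0,\qquad\mathbb E[v_i^2\mid x_{<i}]\le\omega_i,\qquad\mathbb E[v_id_i\mid x_{<i}]=\tau\omega_i/2.$$
Let $W_S=\sum_{i\in S}\omega_i$ and $W=W_{[n]}$.

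**Claim 3.5.** *Construction 3.4 has bias at least $\frac{p\tau}{24}\mathbb E\min\{W,1\}$.*

*Proof.* Fix $S$ and let $Z_i=\prod_{j\in S,\,j\le i}(1+v_j)$. The bias for this $S$ is $\tau G/2$, where $G=\mathbb E\sum_{i\in S}Z_{i-1}\omega_i$. Let $T$ be the first $i$ with $Z_i<1/4$, or $\infty$ if there is none. Then $\mathbb E\sum_{i\in S,\,i\le T}\omega_i\le4G$.

We have $\sqrt{1+v}\ge1+v/2-v^2/2$. So at a step $i\in S$ with $i\le T$, the conditional expected increase of $(1-\sqrt{Z_i})^2$ is at most $\sqrt{Z_{i-1}}\,\omega_i\le2Z_{i-1}\omega_i$. It follows that $\frac14\Pr[T\le n]\le2G$, and hence $\mathbb E\min\{W_S,1\}\le12G$.

When $W>0$, we have $\min\{W_S,1\}\ge(W_S/W)\min\{W,1\}$. The average of $W_S/W$ over $S$ is $p$, which proves the claim. ∎

**Claim 3.6.** $\mathbb E\min\{(f-\mu)^2/\tau^2,1\}\le5\,\mathbb E\min\{W,1\}$.

*Proof.* Let $H(z)=z^2$ for $|z|\le1$, and $H(z)=2|z|-1$ otherwise. This convex function satisfies $\min\{z^2,1\}\le H(z)\le2\chi_1(z)$. Since $H'=2\,\mathrm{cl}$, it also satisfies
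$$H(z+y)\le H(z)+H'(z)y+2H(y).$$
By Jensen's inequality, $\mathbb E[H(d_i/\tau)\mid x_{<i}]\le\mathbb E[H(y_i)\mid x_{<i}]\le2\omega_i$.

Let $M$ be the sum of $d_i/\tau$ over those $i$ with $\omega_1+\dots+\omega_i\le1$. This condition depends only on $x_{<i}$, so $\mathbb EH(M)\le4\,\mathbb E\min\{W,1\}$. If $W\le1$, then $M=(f-\mu)/\tau$. The remaining event has probability at most $\mathbb E\min\{W,1\}$. ∎

*Proof of Theorem 3.1.* The two claims give the bound with $\varepsilon=0$ when $\hat f$ is known exactly. Now replace each value of $\hat f$ by the average of $K=\lceil(n/\tau\varepsilon)^2\rceil$ fresh random continuations. Each estimate has expected error at most $1/(2\sqrt K)$. The transcript therefore changes by at most $n/(2\tau\sqrt K)\le\varepsilon$ in total variation.

Finally, let $J=\lceil\log_2(2/\delta)\rceil$. If $2^{-J}\le|z|\le1$, some $\tau\in\{1,\frac12,\dots,2^{-J}\}$ has $\min\{z^2/\tau,\tau\}\ge|z|/2$. The quantities $\mathbb E\min\{(f-\mu)^2/\tau,\tau\}$ for these $\tau$ thus sum to at least $\delta/4$. One of them is at least $\delta/(4(J+1))$. ∎

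### 3.2 Proving Theorem 3.2

In this subsection, $\lesssim$ hides constants that depend only on $k$ and $q$.

#### 3.2.1 The Attack and Its Martingale

Split the game into $N=2n$ steps. Step $2i-1$ reveals whether $i\in S$, and step $2i$ reveals $x_i$. We work on a probability space carrying an *honest* $\bar x$ and two sets $S,S'\gets\mathbf S$, all independent.

Let $\mathbb E_t$ condition on what the first $t$ steps reveal about $\bar x,S,S'$. Let $\langle\cdot\rangle$ average over $S,S'$ with $\bar x$ fixed. An adapted process is *public* if it depends only on $\bar x$. At an odd step $t$, the value of a public process is already known at time $t-1$.

**Construction 3.7 (Best of two).** Set $V_N=f$ and $V_{t-1}=\mathbb E_{t-1}V_t+c_t$. Here $c_t=0$ unless $t=2i$ with $i\in S$, in which case
$$c_t=\tfrac\lambda2\,\mathbb E_{t-1}|V_t-V_t^\circ|.$$
The variable $V_t^\circ$ is $V_t$ with $x_i$ replaced by a conditionally independent copy.

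On a controlled block $i$, sample honestly with probability $1-\lambda$. Otherwise draw two honest candidates and keep one with the larger $V_{2i}$.

Since $\max\{a,b\}=\frac12(a+b+|a-b|)$, the value $V_t$ is the expected output when the attack is run from the current position. Thus $V_t\in[0,1]$, and the bias is $V_0-\mu$.

Put $A_t=c_1+\dots+c_t$. Then $Y_t=V_t+A_t$ is a martingale, so the bias equals $\mathbb EA_N$. Let $\gamma$ be any positive upper bound on the bias, and let $\beta=2\gamma/\lambda$. By Jensen's inequality, $c_{2i}\ge\frac\lambda2\mathbb E_{2i-1}|\Delta Y_{2i}|$ for $i\in S$. Hence
$$Y_N=f+A_N,\qquad\mathbb EA_N\le\gamma,\qquad\mathbb E\sum_{i\in S}|\Delta Y_{2i}|\le\beta.\tag{2}$$
Our goal is to prove $\delta\lesssim\gamma L_k(1/\gamma)+\beta$.

**Notation for families of tampered sets.** Let $\nu$ be the law of $S$ and $\Omega$ its support. Let $\Omega_I=\{S\in\Omega:I\subseteq S\}$ and $\Omega_i=\Omega_{\{i\}}$. A family $B\subseteq\Omega$ is *$t$-visible* if the bits of $S$ revealed by step $t$ determine whether $S\in B$.

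Let $Y_t'$ be $Y_t$ with $S'$ in place of $S$, and put $w_t=|Y_t-Y_t'|$. The *spread* and *center* of $B$ are
$$D_t(B)=\big\langle w_t\mathbf 1[S,S'\in B]\big\rangle,\qquad u_t(B)=\big\langle Y_t\mathbf 1[S\in B]\big\rangle/\nu(B).$$
For nonempty $C\subseteq B$, the triangle inequality gives
$$\big\langle|Y_t-u_t(B)|\,\mathbf 1[S\in B]\big\rangle\le\frac{D_t(B)}{\nu(B)},\qquad|u_t(C)-u_t(B)|\le\frac{D_t(B)}{\nu(C)^2}.\tag{3}$$

The process $w_t$ is a submartingale with $w_0=0$. Its drifts $\ell_t=\mathbb E_{t-1}\Delta w_t\ge0$ satisfy $\mathbb E\sum_t\ell_t=\mathbb Ew_N\le2\gamma$. If $B$ is $(t-1)$-visible and is determined by the blocks revealed by step $t-1$, then
$$0\le\mathbb E_{t-1}D_t(B)-D_{t-1}(B)=\big\langle\ell_t\mathbf 1[S,S'\in B]\big\rangle\le\langle\ell_t\rangle.\tag{4}$$

#### 3.2.2 A Maximal Inequality

For a nonnegative adapted process $X$, define its total upward drift by
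$$\mathrm{Up}(X)=\mathbb EX_0+\mathbb E\sum_t(\mathbb E_{t-1}\Delta X_t)_+.$$
Each application of the next lemma will give one further logarithm.

**Lemma 3.8.** *Let $\rho_t>0$ be public and $a_t>0$ be adapted. Assume that:*

1. *$\mathrm{Up}(\rho),\mathrm{Up}(a)\le g$, and always $\langle a_t\rangle\le T\rho_t$;*
2. *for each even $t$, there is an event $G_t$ with $\langle\mathbf 1_{G_t}\rangle\ge\alpha>0$ on which $a_{t-1}\ge\rho_{t-1}$;*
3. *$\mathbb E\sum_{t\text{ even}}\mathbf 1_{G_t}|\Delta a_t|\le b$.*

*Then $\mathbb E\max_t\rho_t=O\big((g\ln(e+T)+b)/\alpha\big)$, with an absolute constant.*

*Proof.* Let $h_t=(\Delta\rho_t)^2/\max\{\rho_{t-1},\rho_t\}$ and $\rho_t^*=\max_{j\le t}\rho_j$. By Lemma A.1, the process $U_t=\rho_t^*+\rho_t^2/\rho_t^*$ satisfies
$$\Delta U_t\le2(\rho_{t-1}/\rho_{t-1}^*)\Delta\rho_t+2h_t.$$
Since $U_0=2\rho_0$, we get $\mathbb E\rho_N^*\le2g+2\,\mathbb E\sum_th_t$.

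For odd $t$, we have $h_t\le|\Delta\rho_t|=|\mathbb E_{t-1}\Delta\rho_t|$. As $\rho_N\ge0$, these terms contribute at most $2g$ in expectation.

For even $t$, use the concave function $\psi(\rho,a)=\rho\ln(1+a/\rho)$. It satisfies
$$0\le\partial_a\psi\le1,\qquad0\le\partial_\rho\psi\le\ln(1+a/\rho).$$
Let $\Gamma_t\ge0$ be the amount by which its tangent plane at $(\rho_{t-1},a_{t-1})$ exceeds it at $(\rho_t,a_t)$. Jensen's inequality gives $\langle\ln(1+a_t/\rho_t)\rangle\le\ln(1+T)$. Telescoping, and using that $\psi\ge0$ and $\rho$ is public, we obtain
$$\mathbb E\sum_t\Gamma_t\le\ln(1+T)\,\mathrm{Up}(\rho)+\mathrm{Up}(a).$$
On $G_t$, Lemma A.2 gives $h_t\le96\Gamma_t+2|\Delta a_t|$. Since $h_t$ is public,
$$\alpha\,\mathbb E\sum_{t\text{ even}}h_t\le96g\big(1+\ln(1+T)\big)+2b.\qquad∎$$

#### 3.2.3 Finding a Tight Family

**Definition 3.9 (Trackers).** Consider families $B_0,\dots,B_N\subseteq\Omega$, where $B_t$ is $t$-visible and is determined by the blocks revealed by step $t$. Their *switching cost* at step $t$ is
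$$\sigma_t=\mathbf 1[B_t\ne B_{t-1}]\cdot\big(D_t(B_{t-1})+D_t(B_t)+|u_t(B_t)-u_t(B_{t-1})|\big).$$
They form a *tracker of level $s$* if:

- **(T1)** $\nu(B_t\cap\Omega_I)\ge2^{-s}q$ for all $t$ and all $|I|\le k-s$;
- **(T2)** $\mathbb E\sum_t\sigma_t\lesssim\gamma$;
- **(T3)** $\mathbb E\max_tD_t(B_t)\lesssim\gamma L_{s+1}(1/\gamma)+\beta$.

**Lemma 3.10.** *There is a tracker of each level $s=0,\dots,k-1$.*

*Proof.* For $s=0$, take $B_t=\Omega$. Only (T3) needs proof. Let $D^*=\max_tD_t(\Omega)$. By (4) and Doob's inequality, $\Pr[D^*>y]\le2\gamma/y$. Also $D^*\le1+2\langle A_N\rangle$, because $V_t\in[0,1]$. Thus
$$\mathbb ED^*\le\int_0^1\min\{1,2\gamma/y\}\,dy+2\gamma\lesssim\gamma L_1(1/\gamma).$$

Now let $(B_t)$ be a tracker of level $s\le k-2$, and put $\kappa=2^{-s}q$. A *candidate at time $t$* is a $t$-visible family $C\subseteq B_t$ such that
$$\nu\big((B_t\cap\Omega_j)\setminus C\big)\le\kappa/4\quad\text{for some }j\in[n].$$
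The family $B_t$ is itself a candidate. If $B_t=B_{t-1}$, every candidate at time $t-1$ remains one at time $t$. By (T1) for $I\cup\{j\}$, every candidate satisfies (T1) at level $s+1$. By (T1) for two indices, any two candidates at the same time intersect in measure at least $\kappa/2$.

Let $r_t$ be the minimum of $D_t$ over the candidates at time $t$, and fix a rule for breaking ties. Let $C_0$ be a minimizer. For $t\ge1$, keep $C_t=C_{t-1}$ if $B_t=B_{t-1}$ and $D_t(C_{t-1})\le2r_t$. Otherwise let $C_t$ be a minimizer. Then $C_t$ is always a candidate and $D_t(C_t)\le2r_t$. We show that $(C_t)$ satisfies (T2) and (T3) at level $s+1$.

*Proof of (T2).* If $B_t\ne B_{t-1}$, then (3) shows that the new switching cost is $\lesssim\sigma_t$.

Suppose instead that $B_t=B_{t-1}$ and $C_t\ne C_{t-1}$, and call this a voluntary switch. Apply (3) to compare both centers with that of $C_t\cap C_{t-1}$. The cost is then
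$$\lesssim D_t(C_{t-1})\le2\big(D_t(C_{t-1})-D_t(C_t)\big).$$
To sum these drops, write
$$0\le D_N(C_N)=\sum_t\big(D_t(C_{t-1})-D_{t-1}(C_{t-1})\big)+\sum_t\big(D_t(C_t)-D_t(C_{t-1})\big).$$
The first sum has expectation at most $2\gamma$ by (4). In the second, a step with $B_t\ne B_{t-1}$ contributes at most $\sigma_t$. So the drops at voluntary switches have expected total at most $2\gamma+\mathbb E\sum_t\sigma_t\lesssim\gamma$.

*Proof of (T3).* Let $H=\mathbb E\max_tD_t(B_t)$, and define
$$F_t=\frac\gamma{\gamma+H}\Big(\gamma+\max_{j\le t}D_j(B_j)\Big),\qquad\rho_t=\frac{r_t}2+F_t,\qquad a_t=w_t\mathbf 1[S,S'\in B_t]+F_t.$$
The process $F_t$ is positive and nondecreasing, with $\mathbb EF_N=\gamma$. We check the three hypotheses of Lemma 3.8.

First, if $C$ is the minimizer at time $t-1$, then $r_t\le D_t(C)+\sigma_t$. With (4), this gives $\mathrm{Up}(\rho)\lesssim\gamma$. Moreover,
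$$\Delta a_t=\Delta w_t\,\mathbf 1[S,S'\in B_{t-1}]+J_t+\Delta F_t,\qquad\langle|J_t|\rangle\le\sigma_t,\tag{5}$$
where $J_t=w_t(\mathbf 1[S,S'\in B_t]-\mathbf 1[S,S'\in B_{t-1}])$. Hence $\mathrm{Up}(a)\lesssim\gamma$. Also $\langle a_t\rangle=D_t(B_t)+F_t\le(2+H/\gamma)\rho_t$.

Second, for $t=2i$ let $G_t$ be the event that $S,S'\in B_{t-1}\cap\Omega_i$ and $w_{t-1}\ge r_{t-1}/2$. On this event $a_{t-1}\ge\rho_{t-1}$. We claim that $\langle\mathbf 1_{G_t}\rangle\ge\kappa^2/4$. This follows from (T1) if $r_{t-1}=0$. Otherwise fix $S$ and consider
$$C=\{S'\in B_{t-1}:w_{t-1}<r_{t-1}/2\}.$$
This family is $(t-1)$-visible and has $D_{t-1}(C)<r_{t-1}$, so it is not a candidate. It therefore misses a part of $B_{t-1}\cap\Omega_i$ of measure more than $\kappa/4$. Integrating over $S\in B_{t-1}\cap\Omega_i$ proves the claim.

Third, on $G_{2i}$ both $S$ and $S'$ contain $i$. So (2) and (5) give $\mathbb E\sum_{t\text{ even}}\mathbf 1_{G_t}|\Delta a_t|\lesssim\beta+\gamma$.

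Lemma 3.8 now yields
$$\mathbb E\max_tD_t(C_t)\le4\,\mathbb E\max_t\rho_t\lesssim\gamma\ln(e+H/\gamma)+\beta.$$
By (T3) at level $s$, we have $e+H/\gamma\lesssim(e+L_{s+1}(1/\gamma))(1+\beta/\gamma)$. Taking logarithms bounds the last display by $\lesssim\gamma L_{s+2}(1/\gamma)+\beta$. ∎

#### 3.2.4 From a Tight Family to Small Deviation

*Proof of Theorem 3.2.* Take a tracker $(B_t)$ of level $k-1$, and put $\kappa=2^{1-k}q$. The variables
$$d_t=u_t(B_{t-1})-u_{t-1}(B_{t-1})$$
are public martingale differences, so they vanish at odd steps. The final center $u_N(B_N)$ is within $\sum_t\sigma_t$ of $Y_0+\sum_td_t$. By (2), it is also within $\langle A_N\rangle/\kappa$ of $f$. Since $Y_0$ is a constant,
$$\delta\le2\,\mathbb E|f-Y_0|\lesssim\gamma+\mathbb E\Big|\sum_td_t\Big|.\tag{6}$$

Define
$$R_t=\gamma+2\kappa^{-2}\max_{j\le t}D_j(B_j),\qquad z_t=Y_t-u_t(B_t),\qquad\xi_t=\Delta Y_t-d_t.$$
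By (3), $\langle|z_t|\mathbf 1[S\in B_t]\rangle\le\kappa R_t/2$. For $t=2i$, let $G_t$ now be the event that $S\in B_{t-1}\cap\Omega_i$ and $|z_{t-1}|\le R_{t-1}$. By (T1) and Markov's inequality, $\langle\mathbf 1_{G_t}\rangle\ge\kappa/2$.

Let $\phi(z,R)=\sqrt{z^2+R^2}-R$. It is convex in $z$, is $1$-Lipschitz in $R$, and lies in $[0,|z|]$. Put
$$\Phi_t=\big\langle\phi(z_t,R_t)\mathbf 1[S\in B_t]\big\rangle,\qquad\widetilde\Phi_t=\big\langle\phi(z_{t-1}+\xi_t,R_{t-1})\mathbf 1[S\in B_{t-1}]\big\rangle.$$
Note that $z_{t-1}+\xi_t=Y_t-u_t(B_{t-1})$. If $B_t=B_{t-1}$, then $\widetilde\Phi_t\le\Phi_t+\Delta R_t$. Otherwise $\widetilde\Phi_t\le\sigma_t/\kappa$ by (3). As $\Phi_N\le R_N$, telescoping and (T2) give
$$\mathbb E\sum_t(\widetilde\Phi_t-\Phi_{t-1})\lesssim\mathbb ER_N.$$
Since $\mathbb E_{t-1}\xi_t=0$, convexity and Lemma A.3 turn this into
$$\mathbb E\sum_{t\text{ even}}\mathbf 1_{G_t}\,\chi_{R_{t-1}}(\xi_t)\lesssim\mathbb ER_N.$$

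Either $|\xi_t|\ge|d_t|/2$ or $|\Delta Y_t|\ge|d_t|/2$, so $\chi_R(d_t)\le4\chi_R(\xi_t)+2|\Delta Y_t|$ for every $R>0$. Integrate this over $G_t$ and use (2). For $Q=\sum_t\chi_{R_{t-1}}(d_t)$, we obtain $\mathbb EQ\lesssim\mathbb ER_N+\beta$.

Separating the terms with $|d_t|\le R_{t-1}$ from the others gives
$$\Big(\sum_td_t^2\Big)^{1/2}\le\sqrt{R_NQ}+Q\le R_N+2Q.$$
Davis's inequality (Lemma A.4), (6) and (T3) now give
$$\delta\lesssim\gamma L_k(1/\gamma)+\gamma/\lambda.$$

Let $r=\delta/\gamma$. If $r\ge1$, then (1) gives $r\lesssim L_k(1/\delta)+\ln r+1/\lambda$. Absorbing $\ln r$ yields $r\lesssim L_k(1/\delta)+1/\lambda$, which is also trivially true for $r<1$. This holds for every positive upper bound $\gamma$ on the bias, and the theorem follows. ∎

### 3.3 Proving Theorem 3.3

**Definition 3.11 (Register games).** In a *register game*, $d$ parties send uniform bits in a fixed order. Party $j$ owns a register $X_j$, initially $0$. A bit of party $j$ changes only $X_j$. It does so by $+y$ or $-y$ according to its value, where $y$ is determined by the earlier bits. Let $\mathrm{diam}=\max_jX_j-\min_jX_j$ at the end of the game.

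We use the following move. When party $j$ *chases* party $l$, it sends one bit. On $0$, it sets $X_j\gets X_l$ and the game halts, meaning that all later bits are ignored. On $1$, it sets $X_j\gets2X_j-X_l$, which doubles the gap.

**Lemma 3.12.** *For all integers $K\ge1$ and $d\ge2$, there are a $d$-party register game with final values in $[-1,1]$ and a number $\varepsilon_d\in(0,1/2]$ such that*
$$\mathbb E\,\mathrm{diam}\le\varepsilon_d,\qquad\mathbb E|X_1|\ge4^{1-d}K\varepsilon_d,\qquad L_{d-1}(1/\varepsilon_d)\le4^{d-1}K.$$

*Proof.* For $d=2$, party 2 first sets $X_2=\pm1$. The parties then chase each other alternately for $K$ moves, starting with party 1. After $j$ doublings the gap is $2^j$, and $0$ lies between the registers. The $j$-th doubling moves a register away from $0$ by $2^{j-1}$.

The game halts at move $j$ with probability $2^{-j}$, and then $|X_1|=|X_2|\ge2^{j-2}$. Thus $\mathbb E|X_1|\ge K/4$, while $\mathbb E\,\mathrm{diam}=2^{-K}2^K=1$. Scale the game by $\varepsilon_2=2^{-K}$, and note that $L_1(2^K)\le4K$.

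Given the game for $d$ parties, let $M=\lceil\varepsilon_d^{-2}\rceil$. The new game has stages $j=1,\dots,M$, each with two parts.

1. The first $d$ parties play a fresh copy of their game and add $2^{j-1}$ times its increments to their registers. Halting in this copy ends only the copy. Denote its final vector by $\xi^{(j)}$.
2. Party $d+1$ chases party 1.

Let $J$ be the number of stages played. It is independent of the vectors $\xi^{(j)}$, which are independent and have mean zero. For $j\le M$, we have $\Pr[J\ge j]=2^{1-j}$ and $\Pr[J=j]\ge2^{-j}$.

The first $d$ registers end at $\sum_{j\le J}2^{j-1}\xi^{(j)}$, so their expected diameter is at most $M\varepsilon_d$. On the event $J=j$, condition on $\xi^{(j)}$ and apply Jensen's inequality. This gives
$$\mathbb E|X_1|\ge\sum_{j=1}^M2^{-j}2^{j-1}\mathbb E|\xi_1^{(j)}|\ge\tfrac M2\,4^{1-d}K\varepsilon_d.$$

By induction, after $j$ doublings by party $d+1$ we have $X_{d+1}-X_1=-2^j\sum_{l\le j}\xi_1^{(l)}$. The final gap is zero unless all $M$ of its moves are doublings. Therefore
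$$\mathbb E|X_{d+1}-X_1|=\mathbb E\Big|\sum_{l\le M}\xi_1^{(l)}\Big|\le\sqrt M\le M\varepsilon_d,$$
and so $\mathbb E\,\mathrm{diam}\le2M\varepsilon_d$.

All final values have magnitude at most $(M+1)2^M\le4^M$. Scale by $4^{-M}$ and set $\varepsilon_{d+1}=2M\varepsilon_d4^{-M}\in[4^{-M},1/2]$. The first two inequalities follow. For the third, note that
$$L_1(1/\varepsilon_{d+1})\le\ln(e+4^M)\le2M\le\varepsilon_d^{-4}.$$
By (1), $L_d(1/\varepsilon_{d+1})\le4L_{d-1}(1/\varepsilon_d)\le4^dK$. ∎

*Proof of Theorem 3.3.* Let $K=\lfloor4^{-k}L_k(1/\delta)\rfloor$. If $K<4^{k+1}$, let one bit select $f=\frac12\pm\delta$. The bias is at most $\delta$, which suffices because $L_k(1/\delta)<4\cdot16^k$.

Otherwise use Lemma 3.12 with $d=k+1$, and write $\varepsilon=\varepsilon_{k+1}$. Since $L_k(1/\varepsilon)\le L_k(1/\delta)$, we have $\varepsilon\ge\delta$. Let $g=\min_jX_j$. In an honest run, $\mathbb E|g-X_1|\le\varepsilon$ and $-\varepsilon\le\mathbb Eg\le0$. Hence
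$$\delta_g:=\mathbb E|g-\mathbb Eg|\ge(4^{-k}K-2)\varepsilon\ge4^{-k}K\varepsilon/2\ge2\delta.$$
The output $f=\frac12+\delta g/\delta_g$ therefore lies in $[0,1]$ and has deviation exactly $\delta$.

Under any attack by $k$ parties, some party $j$ is honest. Its register is still a martingale, so the attacked mean of $g$ is at most $\mathbb EX_j=0$. The bias of $f$ is thus at most
$$\delta\varepsilon/\delta_g\le2\cdot4^k\delta/K\le4\cdot16^k\delta/L_k(1/\delta).\qquad∎$$

### 3.4 Obtaining the Optimal Bounds: Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* The choice of $k$ means that $\frac{k-1}k<p\le\frac k{k+1}$. By a union bound, every $p$-covering distribution is $k$-wise $q$-covering with $q=1-k(1-p)>0$. Theorem 3.2 with $\lambda=1$ gives the lower bound.

For the upper bound, take the protocol of Theorem 3.3. With probability $p(k+1)/k\le1$, let $S$ contain all messages of $k$ parties chosen uniformly from the $k+1$. Otherwise let $S$ be empty. This distribution is $p$-covering, and every attack has bias at most $8p\cdot16^k\delta/L_k(1/\delta)$.

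For $p\le1/2$ we have $k=1$, and Theorem 3.1 matches this bound up to an absolute constant. ∎

*Proof of Theorem 2.4.* Let $S$ contain the messages of a uniformly random coalition of size $k$. This distribution is $k$-wise $\binom mk^{-1}$-covering. Apply Theorem 3.2 with $\lambda=p$, and fix a coalition that achieves at least the average bias. The resulting adversary is plausible, and each of its messages is within total variation distance $p$ of an honest one.

When $k=m$, we have $S=[n]$, so $Y$ does not move at odd steps. Then (2) gives $\delta\le2\,\mathbb E|f-Y_0|\le2(\gamma+\beta)\le6\gamma/p$.

For the upper bounds, any function $f\in[0,1]$ of uniform bits can be realized as a risk. Let the instances be uniform bits with label $0$, and use the absolute loss. The aggregator reads only the instances and outputs the constant predictor with value $f$.

The one-bit protocol $f=\frac12\pm\delta$ limits the bias to $2p\delta$. For $k<m$, run the protocol of Theorem 3.3 among $k+1$ of the parties, which limits it to $4\cdot16^k\delta/L_k(1/\delta)$. Take the better of the two. ∎

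## A Some Supporting Inequalities

In the first two lemmas, $\rho,\rho'>0$, $\Delta\rho=\rho'-\rho$ and $h=(\Delta\rho)^2/\max\{\rho,\rho'\}$.

**Lemma A.1.** *If $s\ge\rho$ and $s'=\max\{s,\rho'\}$, then*
$$s'+\frac{\rho'^2}{s'}-s-\frac{\rho^2}s-\frac{2\rho}s\Delta\rho\le2h.$$

*Proof.* If $\rho'\le s$, the left side is $(\Delta\rho)^2/s\le h$. Otherwise it equals
$$(1-\rho/s)(2\rho'-s-\rho)\le(1-\rho/\rho')\cdot2\Delta\rho=2h.\qquad∎$$

**Lemma A.2.** *Let $a\ge\rho$, $a'>0$ and $\Delta a=a'-a$. Let $\Gamma$ be the amount by which the tangent plane of $\psi(\rho,a)=\rho\ln(1+a/\rho)$ at $(\rho,a)$ exceeds $\psi$ at $(\rho',a')$. Then $h\le96\Gamma+2|\Delta a|$.*

*Proof.* Put $\theta=\rho/(\rho+a)\le1/2$ and $y=\theta(\rho'+a')$. Direct calculation, and $\ln z\le z-1$ at $z=\sqrt{y/\rho'}$, give
$$\Gamma=\rho'\ln(\rho'/y)-\rho'+y\ge\big(\sqrt{\rho'}-\sqrt y\big)^2,\qquad\rho'-y=(1-\theta)\Delta\rho-\theta\Delta a.$$
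If $|\Delta a|\ge|\Delta\rho|/2$, then $h\le|\Delta\rho|\le2|\Delta a|$.

Otherwise $|\Delta\rho|/4\le|\rho'-y|\le|\Delta\rho|$. In particular $y\le2\max\{\rho,\rho'\}$, so $(\sqrt{\rho'}+\sqrt y)^2\le6\max\{\rho,\rho'\}$. Hence $\Gamma\ge(\rho'-y)^2/(\sqrt{\rho'}+\sqrt y)^2\ge h/96$. ∎

**Lemma A.3.** *Let $R>0$ and $\phi(z)=\sqrt{z^2+R^2}-R$. For $|z|\le R$ and all $\xi$,*
$$\phi(z+\xi)-\phi(z)-\phi'(z)\xi\ge\chi_R(\xi)/24.$$

*Proof.* We have $\phi''\ge0$ everywhere and $\phi''\ge1/(12R)$ on $[-2R,2R]$. By Taylor's formula, the left side is at least
$$\frac1{12R}\int_0^{\min\{|\xi|,R\}}(|\xi|-s)\,ds\ge\frac{|\xi|\min\{|\xi|,R\}}{24R}.\qquad∎$$

**Lemma A.4 (Davis's inequality [Dav70]).** *There is an absolute constant $C$ such that every real martingale difference sequence $d_1,\dots,d_N$ satisfies*
$$\mathbb E\max_{j\le N}\Big|\sum_{t\le j}d_t\Big|\le C\,\mathbb E\Big(\sum_td_t^2\Big)^{1/2}.$$
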